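# Exceptional Sets in Subdifferential Calculus with Applications to Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romano's chain rule for local subdifferentials holds up to a closure, under a condition to be checked point by point. We ask on which sets it can fail. For Borel data on separable Banach spaces, we prove the exact rule outside countably many Lipschitz hypersurfaces, with no Lipschitz assumption or constraint qualification. The result concerns points where the inner map is Gâteaux differentiable and the directional derivatives of the outer and composite functionals are proper, sublinear and finite on some open set. When these hypotheses hold along a whole curve, the possible exceptional sets are exactly the semi-scattered sets, and each occurs for a lower semicontinuous convex functional on the plane. For continuous Gâteaux differentiable maps between Euclidean spaces with Gâteaux differentiable composition, we determine all possible error terms in the rule. An energy identity for gradient flows of continuous Gâteaux differentiable functionals follows.

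**Key Words.** Subdifferentials, Chain rules, Gâteaux derivatives, Exceptional sets.

**AMS Classification.** Primary 49J52, Secondary 26B05, 46G05.

## Introduction

The classical proofs of the chain rule

$$\partial(f\circ A)(x)=[dA(x)]'\,\partial f(A(x))$$

rest on some uniformity in the directional derivatives of $f$ and, when $f$ takes infinite values, on a constraint qualification [8], [12]. Romano [13] dispensed with both. He used derivatives along rays, asked only that those of $f$ and $f\circ A$ be proper and sublinear, and found a necessary and sufficient condition for the rule to hold up to a closure. He stressed that this condition must be checked *a posteriori*, and showed by examples that it can fail and that the closure can be needed.

Each of those examples concerns one point. This leaves a question which does not seem to have been asked: *if the derivatives exist, at which sets of points can the check fail?*

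The closest results do not answer it. Almost everywhere chain rules were proved for Lipschitz maps by Ambrosio and Dal Maso [1] and by Maleva and Preiss [11], and for pointwise Lipschitz maps by Kolář and Maleva [10]. Their concern is the existence of the derivatives, which we assume; the difficulty here is that the derivatives may exist and disagree. Fabian and Kolář [6] gave a strong counterexample of this kind at one point, and proved the Gâteaux chain rule in a special case. Zajíček [15] showed that a Borel, everywhere Gâteaux differentiable map on a separable Banach space is Hadamard differentiable outside a $\sigma$-directionally porous subset of its domain. But the whole range of $A$ may lie in such a set: any smooth arc in the plane is one.

We add two assumptions to Romano's: the data are Borel, and the derivative of $f$ is finite on some open set of directions. Neither can be omitted. In separable Banach spaces we then obtain results in two directions.

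The first is positive. Along a curve, the rule holds *without closure* at all but countably many points. On a general domain it holds outside countably many Lipschitz hypersurfaces, if the derivative of $f\circ A$ is also finite on some open set (Theorems 3.4 and 3.5).

The second describes the failures. If the hypotheses hold at every point of a curve, the exceptional sets are exactly the semi-scattered sets (Theorem 3.8). For continuous Gâteaux differentiable maps in finite dimensions, we characterize the difference between the two sides of the rule (Theorem 3.9). In one variable it can be any function which vanishes outside a scattered set, and nothing else.

Our starting point, a decomposition by Lipschitz estimates on cones, adapts an argument of Zajíček [15, Proposition 3.1 and Lemma 3.6]. The main new steps are a maximum formula along the pieces of this decomposition and the constructions which prove the converses.

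## 1. Local Subdifferentials and Exceptional Points

Throughout, $X,Y,Z$ are nonzero separable real Banach spaces, and primes denote duals. Let $f\colon Y\to\mathbb R\cup\{+\infty\}$ be finite at $y$. As in [13], $f$ is **locally subdifferentiable** at $y$ if

$$df(y;u)=\lim_{\varepsilon\downarrow0}\frac{f(y+\varepsilon u)-f(y)}{\varepsilon}$$

exists in $\mathbb R\cup\{+\infty\}$ for every $u$ and is sublinear in $u$. Its **local subdifferential** is the weak* closed convex set

$$\partial f(y)=\{\eta\in Y'\mid \langle\eta,u\rangle\le df(y;u)\ \ \forall u\in Y\}.$$

We call $y$ a **solid point** of $f$ if, in addition, $df(y;\cdot)$ is finite on a nonempty open set. Every point of Gâteaux differentiability is solid. If $f$ is convex and its domain has interior points, every point at which $f$ has a subgradient is solid, and $\partial f$ is the usual subdifferential.

Given $A\colon X\to Y$, we always write $g=f\circ A$. A point $x$ is **admissible** if

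- $A$ has a continuous linear Gâteaux derivative $L=dA(x)$;
- $A(x)$ is a solid point of $f$;
- $g$ is locally subdifferentiable at $x$.

An admissible point is **exceptional** if it violates the exact rule

$$\partial g(x)=L'\,\partial f(A(x)).\tag{1.1}$$

The contingent cone $T(F,x)$ consists of the limits of $(x_j-x)/\varepsilon_j$ with $x_j\in F$ and $\varepsilon_j\downarrow0$. It is closed, and it does not change when $F$ is replaced by its closure. A **Lipschitz hypersurface** is a set $\{w+\gamma(w)e\mid w\in H\}$, where $H$ is a closed hyperplane through the origin, $e\notin H$, and $\gamma$ is Lipschitz. In $\mathbb R$ it is a point.

A set $E\subset\mathbb R$ is **scattered** if each of its nonempty subsets has an isolated point. It is **semi-scattered** if each has a point isolated on at least one side; see [7]. The endpoints of the gaps of the Cantor set form a semi-scattered set which is not scattered. The rationals are not semi-scattered.

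In each space we fix a countable dense subset of the unit sphere. For $e$ in this subset and an integer $n\ge2$, we define the open sets

$$C(e,n)=\{sv\mid s>0,\ \|v-e\|<1/n\},\qquad K(e,n)=\{sv\mid 0<s<1/n,\ \|v-e\|<1/n\}.$$

"Quasi every" means "outside a meagre set".

## 2. Classical Results

The first statement provides the background to our question. The next two will be used in proofs.

**Theorem 2.1** (Romano [13, Theorem 3.1]). *Let $A$ have derivative $L$ at $x$, and let $f$ and $g$ be locally subdifferentiable at $A(x)$ and $x$, with derivatives $p$ and $q$ having proper closures $\bar p$ and $\bar q$. Then*

$$\partial g(x)=\overline{L'\,\partial f(A(x))}\quad\text{(weak* closure)}\tag{2.1}$$

*if and only if $\bar q=\bar p\circ L$.*

**Theorem 2.2** (Aversa, Laczkovich and Preiss [2, Theorem 7]; see also [9, Corollary 3.2]). *Let $F\subset\mathbb R^k$ be nonempty and closed. Let $\phi\colon F\to\mathbb R$, and let $\Lambda\colon F\to\mathbb R^k$ be of Baire class one. Suppose that, for every $x\in F$,*

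$$\phi(z)=\phi(x)+\Lambda(x)\cdot(z-x)+o(|z-x|)\quad\text{as }z\to x\text{ in }F.$$

*Then $\phi$ has a differentiable extension to $\mathbb R^k$ whose gradient equals $\Lambda$ on $F$.*

**Theorem 2.3** ([14, Chapter IX, Theorem 7.7]). *Let $g\colon[a,b]\to\mathbb R$ be continuous and map null sets to null sets. If $\dot g$ is integrable over the set where it exists and is finite and nonnegative, then $g$ is absolutely continuous.*

We also need two covering lemmas of a familiar kind (compare [14, Chapter IX] and [7]), whose short proofs we include.

**Lemma 2.4.** *If $E\subset X$ and $T(E,x)\ne X$ for every $x\in E$, then $E$ is covered by countably many Lipschitz hypersurfaces.*

*Proof.* For each $x\in E$, some $x+K(e,n)$ misses $E$. By a countable decomposition we may assume that $(e,n)$ does not depend on $x$ and that $\operatorname{diam}E<1/n$. Choose $x^*$ with $\|x^*\|=\langle x^*,e\rangle=1$. The difference of two points of $E$, in a suitable order, is $se+w$ with $w\in\ker x^*$ and $0\le s<1/n$. It does not belong to $K(e,n)$, so $s\le n\|w\|$. Thus $E$ is the graph of a Lipschitz function on a subset of $\ker x^*$, and this function extends to $\ker x^*$. □

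**Lemma 2.5.** *A set $E\subset\mathbb R$ is semi-scattered if and only if $\mathbb R$ is a countable union of closed sets, none of which has a point of $E$ as a two-sided accumulation point. The same holds with "scattered" and "accumulation point".*

*Proof.* Call a closed set good if it has the stated property. Suppose that countably many good sets cover $\mathbb R$, and let $\varnothing\neq H\subset E$. By Baire's theorem, one of them contains $\overline H\cap J$ for an open interval $J$ meeting $H$. Every point of $H\cap J$ is then isolated in $H$ on one side.

Conversely, let $E$ be semi-scattered. Let $U$ be the union of the open intervals which can be covered by countably many good sets. Then $U$ can be so covered too. Suppose that $Q=\mathbb R\setminus U$ is nonempty, and let $H$ consist of the two-sided accumulation points of $Q$ which lie in $E$. If $H$ were dense in $Q$, no point of $H$ would be isolated in $H$ on either side. Hence some compact interval $I$ misses $H$ while its interior meets $Q$. But then $Q\cap I$ is good, so $\operatorname{int}I\subset U$, a contradiction.

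The proof for scattered sets is the same. □

## 3. New Results

We first establish a maximum formula, and then use it to bound the exceptional set. The third subsection proves the converses, and the last one contains applications.

### *3.1. A Tangential Maximum Formula*

Let $\Phi$ be a Borel map from $Z$ into $\mathbb R\cup\{+\infty\}$ or into a separable Banach space. We denote by $S_\Phi(e,n)$ the set of points $z$ at which $\Phi$ is finite and

$$\|\Phi(z+w)-\Phi(z)\|\le n\|w\|\quad\text{for quasi every }w\in K(e,n).$$

There are countably many of these sets.

**Lemma 3.1.** *If $z$ is a solid point of $\Phi$, or a point of Gâteaux differentiability, then $z$ belongs to some $S_\Phi(e,n)$.*

*Proof.* The Borel sets

$$U_l=\{v\mid \|\Phi(z+sv)-\Phi(z)\|\le ls\ \text{ for all rational }s\in(0,1/l)\},\qquad l\in\mathbb N,$$

cover a nonempty open set. One of them therefore contains quasi every point of a ball $V=\{\lambda v\mid\|v-e\|<\rho\}$, with $\lambda>0$ and $0<\rho\le1/2$. For rational $s\in(0,1/l)$ and quasi every $w\in sV$ we get

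$$\|\Phi(z+w)-\Phi(z)\|\le ls\le(2l/\lambda)\|w\|.$$

Since $V$ is open, these countably many sets $sV$ have the same union as the sets $sV$ with real $s\in(0,1/l)$. This union contains $K(e,n)$ when $n\ge\max\{1/\rho,\,2l/\lambda\}$. □

**Lemma 3.2.** *Let $S=S_\Phi(e,n)$.*

(a) *If $z,\tilde z\in S$ and $\|z-\tilde z\|<1/(2n^2)$, then $\|\Phi(z)-\Phi(\tilde z)\|\le8n^2\|z-\tilde z\|$.*

(b) *Let $z\in Z$, $z_j\in S$, $\varepsilon_j\downarrow0$ and $(z_j-z)/\varepsilon_j\to\tau$. For quasi every $u\in\tau+C(e,n)$,*

$$\limsup_{j}\frac{\|\Phi(z+\varepsilon_ju)-\Phi(z_j)\|}{\varepsilon_j}\le n\|u-\tau\|.$$

(c) *If, in* (b), *$\Phi$ is Gâteaux differentiable at $z$, then $(\Phi(z_j)-\Phi(z))/\varepsilon_j\to d\Phi(z)\tau$.*

*Proof.* (a) Let $d=\|z-\tilde z\|>0$ and $s=2nd$. The open ball with centre $z+se$ and radius $d$ lies in both $z+K(e,n)$ and $\tilde z+K(e,n)$. It thus contains a point at which both defining estimates hold. That point is within $2s$ of $z$ and of $\tilde z$, which gives the bound $4ns=8n^2d$.

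(b) Put $\tau_j=(z_j-z)/\varepsilon_j$, and let $M_j$ be the meagre set excluded in the estimate at $z_j$. Take $u\in\tau+C(e,n)$ outside the meagre set $\bigcup_j(\tau_j+\varepsilon_j^{-1}M_j)$. For large $j$ the vector $w_j=\varepsilon_j(u-\tau_j)$ lies in $K(e,n)\setminus M_j$. Since $z+\varepsilon_ju=z_j+w_j$, the quotient is at most $n\|u-\tau_j\|$.

(c) By (b), $\limsup_j\|d\Phi(z)u-(\Phi(z_j)-\Phi(z))/\varepsilon_j\|\le n\|u-\tau\|$ for vectors $u$ arbitrarily close to $\tau$. □

In the next result $df(y;\tau)$ may be infinite and $\partial f(y)$ unbounded. The maximum is attained nevertheless, and this is what will remove the closure from (2.1).

**Theorem 3.3** (The Maximum Formula). *Let $f$ be Borel and locally subdifferentiable at $y$. Let $y_j\in S_f(e,n)$, $\varepsilon_j\downarrow0$ and $(y_j-y)/\varepsilon_j\to\tau$. If the quotients $c_j=(f(y_j)-f(y))/\varepsilon_j$ are bounded above, then*

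$$\lim_j c_j=\max\{\langle\eta,\tau\rangle\mid\eta\in\partial f(y)\},$$

*and the maximum is attained at some $\eta$ with $\|\eta\|\le3n^2$.*

*Proof.* Write $p=df(y;\cdot)$ and $C=C(e,n)$. By Lemma 3.2(b), for quasi every $u\in\tau+C$,

$$\limsup_j\left|\frac{f(y+\varepsilon_ju)-f(y)}{\varepsilon_j}-c_j\right|\le n\|u-\tau\|.$$

As $p(u)>-\infty$, the sequence $(c_j)$ is also bounded below. Any of its cluster points $c$ satisfies

$$|p(u)-c|\le n\|u-\tau\|\tag{3.1}$$

for quasi every $u\in\tau+C$. Each point of $\tau+C$ is the midpoint of two points which satisfy (3.1) and are arbitrarily close to it. The convex functional $p$ is therefore locally bounded above on $\tau+C$. Hence it is continuous there, and (3.1) holds on all of $\tau+C$. Letting $u\to\tau$, we find $\langle\eta,\tau\rangle\le c$ for every $\eta\in\partial f(y)$.

For $\delta>0$, let $\eta_\delta$ be a subgradient of $p$ at the continuity point $u_\delta=\tau+\delta e$. By positive homogeneity, $\eta_\delta\in\partial f(y)$ and $\langle\eta_\delta,u_\delta\rangle=p(u_\delta)$. If $\|b\|<1/n$, then (3.1) gives

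$$\delta\langle\eta_\delta,b\rangle\le p(u_\delta+\delta b)-p(u_\delta)\le 3n\delta .$$

Thus $\|\eta_\delta\|\le3n^2$, and $\langle\eta_\delta,\tau\rangle=p(u_\delta)-\delta\langle\eta_\delta,e\rangle\to c$ as $\delta\downarrow0$. A weak* cluster point $\eta$ belongs to $\partial f(y)$ and satisfies $\|\eta\|\le3n^2$ and $\langle\eta,\tau\rangle=c$. Every cluster point of $(c_j)$ thus equals the stated maximum. □

### *3.2. The Size of the Exceptional Set*

**Theorem 3.4** (The Exact Rule off Hypersurfaces). *Let $A$ and $f$ be Borel. The exceptional points which are solid points of $g$ are covered by countably many Lipschitz hypersurfaces. If $X=\mathbb R^k$, the set of all exceptional points is Lebesgue null.*

*Proof.* By Lemma 3.1, the admissible points which are solid for $g$ are covered by the countably many sets

$$D=S_A(e_1,n_1)\cap S_g(e_2,n_2)\cap A^{-1}\big(S_f(e,n)\big).\tag{3.2}$$

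Let $x\in D$ be admissible, and let $h=\lim(x_j-x)/\varepsilon_j$ with $x_j\in D$ and $\varepsilon_j\downarrow0$. By Lemma 3.2(c), $(A(x_j)-A(x))/\varepsilon_j\to Lh$. By Lemma 3.2(a), the quotients $(g(x_j)-g(x))/\varepsilon_j$ are bounded. Theorem 3.3 computes their limit in two ways, once from $g$ and once from $f$:

$$\max_{\xi\in\partial g(x)}\langle\xi,h\rangle=\max_{\eta\in\partial f(A(x))}\langle L'\eta,h\rangle=\max_{\xi\in B}\langle\xi,h\rangle,$$

where

$$B=\{L'\eta\mid\eta\in\partial f(A(x)),\ \|\eta\|\le3n^2\}.$$

Suppose that $T(D,x)=X$. Then these equalities hold for every $h$. Since $\partial g(x)$ and $B$ are convex and weak* closed, we obtain

$$\partial g(x)=B\subset L'\,\partial f(A(x))\subset\partial g(x).$$

So $T(D,x)\ne X$ at each exceptional point of $D$, and Lemma 2.4 proves the first assertion.

Now let $X=\mathbb R^k$, and let $x$ be admissible but not solid for $g$. The convex cone on which $dg(x;\cdot)$ is finite lies in a proper subspace. Hence $dg(x;\pm b)=+\infty$ for some coordinate vector $b$, and $x$ is a strict local minimum of $g$ on the line $x+\mathbb Rb$. For each $b$, the set of points with this last property is coanalytic, hence measurable. It is countable on every line parallel to $b$, and so it is null by Fubini's theorem. □

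Along a curve, $g$ need not be solid, and more can be said.

**Theorem 3.5** (The Exact Rule along Curves). *Let $A\colon\mathbb R\to Y$ be any map and let $f$ be Borel. The exceptional set is countable. If every $t\in\mathbb R$ is admissible, it is semi-scattered.*

*Proof.* Let $R=R(e,n,l)$ be the set of $t$ such that

$$A(t)\in S_f(e,n)\quad\text{and}\quad g(s)\ge g(t)-l|s-t|\ \text{ whenever }|s-t|<1/l.$$

These countably many sets cover the admissible points, by Lemma 3.1 and because $dg(t;\pm1)>-\infty$.

Let an admissible point $t$ be a two-sided accumulation point of $R$. Take $s_j\in R$ converging monotonically to $t$ from either side. The defining inequality at $s_j$ gives $g(s_j)-g(t)\le l|s_j-t|$ for large $j$. Theorem 3.3 applies with $\varepsilon_j=|s_j-t|$ and yields

$$dg(t;\pm1)=\max\{\pm\langle\eta,\dot A(t)\rangle\mid\eta\in\partial f(A(t))\}.$$

The convex set $L'\partial f(A(t))$ is therefore the compact interval $[-dg(t;-1),\,dg(t;1)]=\partial g(t)$.

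Consequently no exceptional point is a two-sided accumulation point of any $R$, or of its closure. Only countably many points of a subset of $\mathbb R$ are isolated in it on one side, which proves the first assertion. The second follows from Lemma 2.5. □

**Examples.** The two assumptions added to those of [13] are both needed.

Let $A(t)=(t,t^2)$ and let $f$ be the indicator of this parabola. Then $df(A(t);\cdot)$ is the indicator of the origin, which is proper, closed and sublinear, but $A(t)$ is not solid. At every $t$ we have $\partial g(t)=\{0\}$ and $L'\partial f(A(t))=\mathbb R$.

Next, let $A(t)=(t^j/j!)_{j\ge0}\in\ell_2$. These vectors are linearly independent. Complete them to a Hamel basis, and let $\|y\|_*$ be the sum of the absolute values of the coordinates of $y$ in that basis. Put $f(y)=t$ if $\|y-A(t)\|_*<1/2$, and $f(y)=0$ if there is no such $t$. Then $df(A(t);\cdot)=0$ while $g(t)=t$, so every $t$ is exceptional. This $f$ cannot be Borel.

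### *3.3. The Exceptional Sets and Error Terms Which Occur*

All our constructions use the same inner map,

$$P\colon\mathbb R^k\to\mathbb R^{k+1},\qquad P(x)=(x,|x|^2).$$

Given a sequence of sets $F_n$ and a point $x$ of their union, we denote by $N(x)$ the least $n$ with $x\in F_n$. The following lemma develops the textbook example of a Gâteaux differentiable function which misbehaves along a parabola.

**Lemma 3.6.** *Let $F_n\subset\mathbb R^k$ be nonempty closed sets, and let $\phi_n\colon\mathbb R^k\to\mathbb R$ be continuous and vanish on $F_n$. There is a continuous $f\colon\mathbb R^{k+1}\to\mathbb R$, zero on $P(\mathbb R^k)$ and $C^\infty$ elsewhere, such that*

$$df(P(x);(u,s))=d\phi_{N(x)}(x;u)\qquad\forall s\in\mathbb R,$$

*whenever $x\in\bigcup_nF_n$ and the right-hand side exists and is finite.*

*Proof.* Truncation does not change $\phi_n$ near $F_n$, so we may assume $|\phi_n|\le2^{-n}$. Write the points of $\mathbb R^{k+1}$ as $(z,|z|^2+r)$. Let $\theta\colon[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. On the open set $\{r\ne0\}$ define the continuous functions

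$$\chi_n=\theta\left(\frac{\operatorname{dist}(z,F_n)}{|r|^{1/2}}\right),\qquad G=\sum_n\phi_n(z)\,\chi_n\prod_{i<n}(1-\chi_i).$$

Let $G_1$ be $G$ truncated at the levels $\pm|r|^{1/4}$. By a partition of unity, choose a $C^\infty$ function $f$ on $\{r\ne0\}$ with $|f-G_1|\le r^2$. Setting $f=0$ where $r=0$ gives a continuous function on $\mathbb R^{k+1}$.

On the ray $P(x)+t(u,s)$, with $(u,s)\ne0$, we have

$$z=x+tu,\qquad r=t(s-2x\cdot u)-t^2|u|^2.$$

Whether or not $s=2x\cdot u$, it follows that for small $t>0$

$$r\ne0,\qquad t|u|\le|r|^{1/2},\qquad r=O(t).$$

Put $N=N(x)$. For small $t$ we have $\chi_N=1$, since $\operatorname{dist}(z,F_N)\le t|u|$. We also have $\chi_i=0$ for $i<N$, since $\operatorname{dist}(x,F_i)>0$. Hence $G=\phi_N(x+tu)$.

This value is $O(t|u|)$, and so $O(|r|^{1/2})$. The truncation is therefore inactive for small $t$, and $f=\phi_N(x+tu)+O(t^2)$ along the ray. □

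Suppose that $\pi=d\phi_{N(x)}(x;\cdot)$ is finite and sublinear. Then $x$ is admissible for $f$ and $A=P$, and $\partial f(P(x))=\partial\pi(0)\times\{0\}$. Hence

$$\partial g(x)=\{0\},\qquad L'\,\partial f(P(x))=\partial\pi(0).\tag{3.3}$$

Both (1.1) and (2.1) thus hold if $\pi=0$, and both fail otherwise.

**Corollary 3.7.** *Given countably many Lipschitz hypersurfaces in $\mathbb R^k$, there is a continuous $f$ with $f\circ P=0$ for which $\mathcal H^{k-1}$-almost every point of their union is exceptional. In particular, every countable subset of $\mathbb R$ is contained in an exceptional set.*

*Proof.* For $F_n=\{w+\gamma_n(w)e_n\mid w\in H_n\}$, take $\phi_n(w+se_n)=s-\gamma_n(w)$. By Rademacher's theorem, $\phi_n$ has a nonzero derivative at $\mathcal H^{k-1}$-almost every point of $F_n$. Apply (3.3). □

Romano's approach has two steps: proving (2.1), and then removing the closure. The next theorem shows that either step alone can produce every exceptional set allowed by Theorem 3.5.

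**Theorem 3.8** (The Exceptional Sets of Curves). *For $E\subset\mathbb R$ the following are equivalent.*

(a) *$E$ is the exceptional set of a Borel functional on a separable Banach space and a curve for which every $t\in\mathbb R$ is admissible.*

(b) *$E$ is semi-scattered.*

(c) *There is a continuous $f\colon\mathbb R^2\to\mathbb R$, with a finite sublinear derivative at every point, such that for $A=P$ every $t$ is admissible,* (1.1) *holds outside $E$, and* (2.1) *fails at every point of $E$.*

(d) *There is a lower semicontinuous convex $f\colon\mathbb R^2\to\mathbb R\cup\{+\infty\}$ such that for $A=P$ every $t$ is admissible,* (2.1) *holds everywhere, and* (1.1) *fails exactly on $E$.*

*Proof.* Each of (c) and (d) implies (a), and (a) implies (b) by Theorem 3.5. Assume (b). We first build a family of functions and then use it for both (c) and (d).

Take a cover of $\mathbb R$ by nonempty closed sets $F_n$ as in Lemma 2.5. The set $E$ is countable; list it without repetitions as $t_1,t_2,\dots$, and put $N_i=N(t_i)$. The point $t_i$ is isolated on one side in $F_{N_i}$ and lies outside the earlier sets. It is therefore an endpoint of an open interval $J_i$, of length at most $2^{-i}$, which misses $F_1\cup\dots\cup F_{N_i}$.

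Choose a $2^{-i}$-Lipschitz function $\psi_i\ge0$ which vanishes outside $J_i$, is $C^\infty$ except at $t_i$, and satisfies

$$\psi_i(s)=a_i\big(|s-t_i|-|s-t_i|^{3/2}\big)\quad\text{for }s\in J_i\text{ near }t_i,$$

with $a_i>0$. If $t\notin J_i\cup\{t_i\}$, then $\psi_i(s)=O(|s-t|^2)$. After multiplying $\psi_i$ by a small constant, we may thus assume that

$$\psi_i(s)\le2^{-i}|s-t_j|^2\quad\text{for all }s,\text{ whenever }j<i\text{ and }t_j\notin J_i.\tag{3.4}$$

Every subseries of $\sum\psi_i$ converges uniformly. As the Lipschitz constants are summable, its one-sided derivatives can be computed term by term.

To prove (c), apply Lemma 3.6 to $\phi_n=\sum_{N_i=n}\psi_i$, which vanishes on $F_n$. The derivative $d\phi_{N(t)}(t;\cdot)$ is zero if $t\notin E$. At $t=t_j$ it is $u\mapsto a_j\max\{0,\pm u\}$, the sign depending on the side of $J_j$. Now (c) follows from (3.3).

To prove (d), put $g=\sum_i\psi_i$. For fixed $t$, split this sum as $g_0+g_1+g_2$. Here $g_0$ collects the terms with $N_i<N(t)$; the function $g_2$ is $\psi_j$ if $t=t_j$ and is zero if $t\notin E$; and $g_1$ collects the remaining terms.

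The points $t_i$ which occur in $g_0$ lie in a closed set not containing $t$, and the lengths of the $J_i$ tend to zero. Near $t$, therefore, $g_0$ is a finite sum of smooth functions. For each term of $g_1$ we have $t\notin J_i\cup\{t_i\}$. Hence $g_1\ge0$ and $g_1(t)=\dot g_1(t)=0$. If $t\in E$, then (3.4) also gives $g_1(s)=O(|s-t|^2)$.

Let $\Pi(t)$ be the set of proximal subgradients of $g$ at $t$, that is, of the numbers $\lambda$ such that, for some $M$,

$$g(s)\ge g(t)+\lambda(s-t)-M(s-t)^2\qquad\forall s\in\mathbb R.$$

Since $g$ is bounded, it suffices to test this inequality near $t$. The decomposition shows that $g$ is locally subdifferentiable at $t$, and that

$$\Pi(t)=\partial g(t)=\{\dot g_0(t)\}\quad\text{if }t\notin E.$$

If $t=t_j$ and $J_j$ lies to the right of $t$, it gives

$$\partial g(t)=\dot g_0(t)+[0,a_j],\qquad\Pi(t)=\dot g_0(t)+[0,a_j).$$

The right endpoint is excluded by the term $-a_j|s-t|^{3/2}$. The other case is symmetric.

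Now let $f$ be the supremum of all affine functions $\ell$ on $\mathbb R^2$ with $\ell\circ P\le g$. It is convex and lower semicontinuous. We have $f\circ P=g$, because every $\Pi(t)$ is nonempty. Moreover $\eta\in\partial f(P(t))$ if and only if, for all $s$,

$$g(s)\ge g(t)+\langle\eta,P(s)-P(t)\rangle=g(t)+(\eta_1+2t\eta_2)(s-t)+\eta_2(s-t)^2.$$

Since $L'\eta=\eta_1+2t\eta_2$, this means that $L'\partial f(P(t))=\Pi(t)$. Finally, the domain of $f$ contains the convex hull of the parabola, so every $P(t)$ is solid. This proves (d). □

In the Gâteaux differentiable case we can describe the error itself, in any number of variables.

**Theorem 3.9** (The Error Terms of the Chain Rule). *For $\omega\colon\mathbb R^k\to\mathbb R^k$ the following are equivalent.*

(a) *There are $m\in\mathbb N$ and continuous Gâteaux differentiable maps $A\colon\mathbb R^k\to\mathbb R^m$ and $f\colon\mathbb R^m\to\mathbb R$ such that $g=f\circ A$ is Gâteaux differentiable and*

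$$\nabla g(x)=[dA(x)]'\,\nabla f(A(x))+\omega(x)\qquad\forall x\in\mathbb R^k.$$

(b) *The field $\omega$ is of Baire class one, and $\mathbb R^k$ is a countable union of closed sets $F_n$ such that $\omega(x)$ is orthogonal to $T(F_n,x)$ for all $n$ and all $x\in F_n$.*

*In* (a) *one can always take $A=P$ and $g=0$. For $k=1$, the conditions hold if and only if $\{\omega\ne0\}$ is scattered.*

*Proof.* Assume (a). The partial derivatives of $g$, $A$ and $f$ are pointwise limits of continuous difference quotients. As $A$ is continuous, $\omega$ is of Baire class one.

The closures of the sets $D$ in (3.2) cover $\mathbb R^k$. Let $x\in\overline D$ and $h\in T(\overline D,x)=T(D,x)$. Apply Lemma 3.2(c) to $A$, $f$ and $g$ along a sequence in $D$ which defines $h$. This gives $\nabla g(x)\cdot h=\nabla f(A(x))\cdot dA(x)h$, that is, $\omega(x)\cdot h=0$.

Assume (b), with all $F_n$ nonempty. By compactness of the unit sphere, $\omega(x)\cdot(z-x)=o(|z-x|)$ as $z\to x$ in $F_n$. Theorem 2.2 provides a differentiable $\phi_n$ with $\phi_n=0$ and $\nabla\phi_n=-\omega$ on $F_n$. The function $f$ of Lemma 3.6 is then continuous and everywhere Gâteaux differentiable. It satisfies $f\circ P=0$ and $\nabla f(P(x))=(-\omega(x),0)$, which proves (a).

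For $k=1$, the orthogonality condition says that no point of $\{\omega\ne0\}$ is an accumulation point of an $F_n$. By Lemma 2.5, such a cover exists exactly when $\{\omega\ne0\}$ is scattered. In that case every nonempty closed set has an isolated point or a nonempty relatively open subset on which $\omega=0$. So $\omega$ is of Baire class one by Baire's criterion. □

### *3.4. Applications to Gradient Flows*

The chain rule along absolutely continuous curves is classical for convex functionals [4]. It is also known for locally Lipschitz functions which are Clarke regular or stratifiable [5], and it is the basis of the theory of path differentiable functions [3]. The following version needs neither convexity nor a Lipschitz condition.

**Theorem 3.10** (The Integrated Chain Rule). *Let $f$ be Borel, and let $A\colon[a,b]\to Y$ be absolutely continuous and almost everywhere differentiable. Suppose that every $A(t)$ is a solid point of $f$ and that $g=f\circ A$ is continuous. Suppose also that there is an integrable $\mu$ such that, for almost every $t$, some $\eta\in\partial f(A(t))$ satisfies $\langle\eta,\dot A(t)\rangle\le\mu(t)$. Then $g$ is absolutely continuous and, for almost every $t$,*

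$$\dot g(t)=\langle\eta,\dot A(t)\rangle\qquad\forall\eta\in\partial f(A(t)).\tag{3.5}$$

*Proof.* Let $V(t)$ be the length of $A$ on $[a,t]$, an absolutely continuous function. By Lemmas 3.1 and 3.2(a), $[a,b]$ is a countable union of sets on each of which $|g(s)-g(t)|\le M|V(s)-V(t)|$ for some $M$. Hence $g$ maps null sets to null sets.

Extend $A$ to $\mathbb R$ by constants. By Theorem 3.5, (3.5) holds at almost every point where $g$ has a finite derivative, so $\dot g\le\mu$ at almost all such points. By Theorem 2.3, $g$ is absolutely continuous. In particular it has a finite derivative almost everywhere. □

Let $Y$ be a separable Hilbert space, and let $f$ be continuous with every point solid; for instance, let $f$ be continuous and Gâteaux differentiable. Taking $\mu=0$, we see that every absolutely continuous solution of $\dot A\in-\partial f(A)$ satisfies the energy identity

$$f(A(b))+\int_a^b\|\dot A(t)\|^2\,dt=f(A(a)).$$

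## 4. Conclusions

For Borel data with a solid outer derivative, the *a posteriori* check in Romano's chain rule can fail only on a small set, and outside a set of the same kind the closure is superfluous. When the hypotheses hold at every point, the description is complete for curves, and for continuous Gâteaux differentiable maps in finite dimensions. For general sublinear derivatives in $k\ge2$ variables, Corollary 3.7 shows that the hypersurface bound is sharp up to $\mathcal H^{k-1}$-null sets; we have not obtained an exact description there.

The maximum formula also bears on plasticity, which motivated [13]. Let $f$ be a Borel yield function for which every point of $\{f=0\}$ is solid, and let $\sigma(t)$ be a stress path. Apply Theorem 3.3 at the two-sided accumulation points of the sets $\{t\mid f(\sigma(t))=0,\ \sigma(t)\in S_f(e,n)\}$. At all but countably many instants at which $f(\sigma)=0$ and $\dot\sigma$ exists, we obtain $\langle\eta,\dot\sigma\rangle=0$ for every $\eta\in\partial f(\sigma)$. Prager's consistency condition for associated flow thus holds at those instants, even if the yield function is neither convex nor continuous.
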